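# Bisecting Dirichlet Means: the local optima of 2-means on a topic simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

The Geometric Dirichlet Means algorithm looks for $K$ topics by dividing the documents into $K$ clusters. We ask what is found with only two clusters. For every topic simplex and every Dirichlet prior, symmetric or not, we determine all local minimizers of the whitened 2-means loss. There are exactly $2^{K-1}-1$ of them, one for each division of the topics into two groups, and each clusters the documents by the total proportion of one group. This leads to a bisecting algorithm that recovers all topics consistently, needs no knowledge of the prior, and uses only local optimization. For sufficiently sparse and for sufficiently concentrated priors, we also show that the global minimizer points exactly at the rarest topic.

## 1 Introduction

In Latent Dirichlet Allocation (Blei et al., 2003), documents are noisy observations of random points in a simplex whose vertices are the topics. Two families of methods for finding these vertices are relevant here.

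The first uses clustering. The Geometric Dirichlet Means (GDM) algorithm of Yurochkin and Nguyen (2016) runs $K$-means and extends the rays from the data center through the centroids. Its analysis concerns an equilateral simplex with a symmetric prior, or a prior whose concentration vanishes. Yurochkin et al. (2019) treat general simplices by whitening the data. They still assume a symmetric prior, a global $K$-means optimum and a nondegenerate Hessian. At fixed concentration, both analyses rest on the assertion that the optimal centroids lie on the medians of the simplex. We do not use that assertion.

The second family uses moments (Anandkumar et al., 2012). Here the optimization landscape is understood: Anderson et al. (2013) show that the local maxima of the directional third moment of an isotropic uniform simplex point at its vertices.

Much less is known about the clustering landscape. There are structural results for elliptical laws (Tarpey et al., 1995) and for well-separated mixtures (Qian et al., 2020), but a Dirichlet law need not have separated clusters. The closest exact result we know is that of Dettmann and Roychowdhury (2017), who found the optimal 2-means of the uniform equilateral triangle by solving polynomial equations.

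We ask whether a clustering with *fewer* clusters than topics still carries exact information about the topics, and answer the question for two clusters. Our contributions are the following: (i) we classify all local minimizers of whitened 2-means, in every dimension and for all Dirichlet parameters; (ii) we reduce the global problem to a comparison of beta laws, and settle that comparison in two regimes; (iii) we give a GDM-type algorithm that is consistent without an equilateral simplex, a symmetric prior or global optimization.

Section 2 fixes the model. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplement.

## 2 Background on topic models

Let $\beta_1,\dots,\beta_K\in\Delta^{V-1}$ be affinely independent topics, with $K\ge2$, and let $B$ be their convex hull. Fix any $\alpha\in(0,\infty)^K$ and put $a=\sum_i\alpha_i$. A document has topic proportions $\theta\sim\mathrm{Dir}(\alpha)$ and word distribution $X=\sum_i\theta_i\beta_i$. For independent copies $X_1,\dots,X_M$, we observe the normalized counts $\bar w_m$ of $N_m$ words drawn from $X_m$.

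**Whitened geometry of topics.** Let $C$ and $\Sigma$ be the mean and covariance of $X$. We measure distances in the affine hull of $B$ by $\|z\|^2=z^T\Sigma^\dagger z$. For an equilateral simplex with a symmetric prior, this is a multiple of the Euclidean distance.

For a nonempty proper set $S$ of topics, write
$$\alpha_S=\sum_{i\in S}\alpha_i,\qquad \theta_S=\sum_{i\in S}\theta_i,\qquad X_S=\sum_{i\in S}\frac{\theta_i}{\theta_S}\beta_i,\qquad C_S=\mathbb EX_S.$$
Thus $X_S$ is a Dirichlet point of the face spanned by $S$. Let $E_S$ be the direction space of that face.

**Proposition 1.** The variables $\theta_S$, $X_S$, $X_{S^c}$ are independent, and
$$X-C=(\theta_S-\alpha_S/a)(C_S-C_{S^c})+\theta_S(X_S-C_S)+(1-\theta_S)(X_{S^c}-C_{S^c}).\tag{1}$$
The spaces $\mathbb R(C_S-C_{S^c})$, $E_S$ and $E_{S^c}$ are mutually orthogonal in the whitened metric.

## 3 Geometric inference with two means

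### 3.1 Local minimizers of the 2-means loss

**Problem 1.** For $\mu_+,\mu_-$ in the affine hull of $B$, let
$$\mathcal K(\mu_+,\mu_-)=\mathbb E\min\{\|X-\mu_+\|^2,\|X-\mu_-\|^2\}.$$
Find all local minimizers of $\mathcal K$ with $\mu_\pm\in B$.

The condition $\mu_\pm\in B$ only excludes solutions with an empty cluster. Call a pair of distinct points a *fixed point* if both Voronoi cells have positive mass and each point is the mean of its cell. The *score* of a topic is its signed distance to the hyperplane between the cells.

**Lemma 1.** At a fixed point, the topic scores take either two or three distinct values.

**Lemma 2.** At a fixed point with two distinct scores, the Hessian of $\mathcal K$ is positive definite.

**Lemma 3.** A fixed point with three distinct scores is not a local minimizer.

Lemma 3 is the main difficulty. Such fixed points do exist: a cut along a median of the uniform equilateral triangle is one.

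For $T\sim\mathrm{Beta}(p,q)$, define
$$R(p,q;t)=\operatorname{Corr}(T,\mathbf 1_{T>t})^2,\qquad R(p,q)=\max_{0<t<1}R(p,q;t).$$
The three lemmas give the solution of Problem 1.

**Theorem 1.** Let $B$ be any simplex and $\alpha$ any positive vector.

(a) For each nonempty proper $S$, the function $R(\alpha_S,a-\alpha_S;\cdot)$ has a unique critical point $t_S\in(0,1)$, which is its maximizer.

(b) The solutions of Problem 1 are exactly the pairs
$$\mu_+=\mathbb E[X\mid\theta_S>t_S],\qquad \mu_-=\mathbb E[X\mid\theta_S<t_S].$$
Up to exchanging the two points, there are $2^{K-1}-1$ of them.

(c) The pair associated with $S$ lies on the segment $[C_S,C_{S^c}]$. It has a positive definite Hessian, and its loss is $K-1-R(\alpha_S,a-\alpha_S)$.

So at every local minimizer, the GDM rays from $C$ through $\mu_\pm$ leave $B$ exactly at the mean points of two complementary faces.

### 3.2 The best split

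By Theorem 1, the global minimizer maximizes $R(\alpha_S,a-\alpha_S)$ over $S$. For the uniform law on a regular simplex, this leaves $\lfloor K/2\rfloor$ one-dimensional problems. For the tetrahedron, $R(2,2)=45/64<0.7047<R(1,3;0.3)$, so the optimal 2-means cut off one vertex.

One might expect a balanced division to win when there are many topics. In two opposite regimes, the most unbalanced division wins instead.

**Proposition 2.** In each of the following cases, the global minimizers of $\mathcal K$ are exactly the splits that isolate one topic of smallest $\alpha_i$.

(a) $a<a_0$, where $a_0>0$ is an absolute constant.

(b) The proportions $\alpha_i/a$ are fixed and $a$ is sufficiently large.

### 3.3 Bisecting Dirichlet Means algorithm

Each cluster in Theorem 1 is determined by $\theta_S$. By Proposition 1, $X_S$ is therefore still Dirichlet within that cluster. We can map the cluster onto its face and split again, as in bisecting k-means (Steinbach et al., 2000).

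**Algorithm 1: Bisecting Dirichlet Means (BDM).** Project $\bar w_1,\dots,\bar w_M$ onto their principal affine subspace of dimension $K-1$. Apply the following procedure to the projected points and that subspace.

1. If the subspace is a single point, output it as a topic and stop.
2. Compute the mean $C$ and the whitened metric of the current points. Use this metric in steps 3–6.
3. Run 2-means to obtain $\mu_\pm$. Let $e$ be the unit vector along $\mu_+-\mu_-$, and let $\ell(x)$ be the coordinate of $x-C$ along $e$.
4. Let $\ell_+$ and $\ell_-$ be the largest and smallest values of $\ell$ on the points. Set
$$C_\pm=C+\ell_\pm e,\qquad t_+(x)=\frac{\ell(x)-\ell_-}{\ell_+-\ell_-},\qquad t_-(x)=1-t_+(x).$$
5. Over the cluster of $\mu_+$, compute the second moment matrix of the projection of $x-C$ onto $e^\perp$. Let $E_+\subset e^\perp$ be spanned by the eigenvectors with eigenvalue above $1$, and $E_-\subset e^\perp$ by the others. Let $\Pi_\pm$ be the orthogonal projections onto these spaces.
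6. For each sign, replace every $x$ in the cluster of $\mu_\pm$ by $C_\pm+\Pi_\pm(x-C)/t_\pm(x)$. Apply the procedure to these points and the subspace $C_\pm+E_\pm$.

Step 4 is the counterpart of the ray extension in GDM.

### 3.4 Consistency of Bisecting Dirichlet Means

Fix any $\varepsilon>0$. In step 3 we accept any pair in the convex hull of the current points that minimizes the empirical loss among pairs within Euclidean distance $\varepsilon$ of it.

**Theorem 2.** Let $B$ be any simplex and $\alpha$ any positive vector. Suppose that $M\to\infty$ and $\min_mN_m/\log M\to\infty$. Whichever accepted pairs are used, BDM returns $K$ points with probability tending to one. Up to order, these points converge in probability to $\beta_1,\dots,\beta_K$. The same holds if the $X_m$ are observed directly.

## 4 Discussion

Whitened 2-means has exponentially many local minima on a Dirichlet simplex, and each of them describes the topics exactly. Consistent geometric inference therefore does not require solving a clustering problem globally.

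Theorem 2 is an asymptotic statement about long documents. It does not cover every point at which Lloyd's iteration may stop on a finite sample. Moment methods already handle asymmetric priors and short documents, and we claim no gain in efficiency over them. We report no experiments.

We conjecture that the conclusion of Proposition 2 holds for all $\alpha$. Equivalently, $R(p,a-p)$ should be strictly decreasing in $p\in(0,a/2]$ for every $a$. We have not proved this, and Theorems 1 and 2 do not depend on it.

## A Supplementary material

Throughout, $\gamma_i\sim\mathrm{Gamma}(\alpha_i,1)$ are independent and $\theta=\gamma/\sum_i\gamma_i$. Recall that $\theta$ is independent of $\sum_i\gamma_i$. This representation is standard in the study of simplex sections (Webb, 1996). Bounding the number of distinct coordinates of a critical normal is also a step in the work of Ambrus and Gárgyán (2026) on minimal sections.

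### A.1 Proof of Proposition 1

Independence follows by applying the gamma representation to $S$ and $S^c$ separately. Identity (1) follows from $X=\theta_SX_S+(1-\theta_S)X_{S^c}$. Its three terms are centered, uncorrelated, and lie in complementary subspaces. In a basis adapted to these subspaces the covariance is block diagonal, and so is its inverse. ∎

### A.2 Fixed points and weighted sums of gamma variables

**Coordinates.** The loss is affine invariant, so we take $X=\theta$. Put
$$\langle x,y\rangle=\sum_i\alpha_ix_iy_i,\qquad |x|^2=\langle x,x\rangle,\qquad \kappa=1+1/a.$$
Write $\mu_{\pm,i}=\alpha_i(1+x_{\pm,i})/a$, where $\langle x_\pm,\mathbf 1\rangle=0$. A vector $z$ with zero sum has $\|z\|^2=a(a+1)\sum_i z_i^2/\alpha_i$. Expanding the squares gives $\mathcal K=K-1-\kappa J$, where
$$J=2\Psi(u)-|x_-|^2,\qquad u=x_+-x_--\frac{|x_+|^2-|x_-|^2}{2a}\mathbf 1,$$
and $\Psi(u)=\mathbb E\max(Z,0)$ with $Z=\sum_iu_i\gamma_i$. The $u_i$ are proportional to the topic scores, and the cell of $\mu_+$ is $\{Z>0\}$.

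Let $P=\mathbb P(Z>0)$ and $Q=1-P$. With $\xi$ an independent standard exponential variable, define
$$h(s)=\mathbb P(Z+s\xi>0)-P.$$
Size-biasing $\gamma_i$ adds $\xi$ to it. Hence $\partial_i\Psi=\mathbb E[\gamma_i;Z>0]=\alpha_i(P+h(u_i))$. At a fixed point we therefore have $x_{+,i}=h(u_i)/P$ and $x_{-,i}=-h(u_i)/Q$. Set
$$m=\langle u,\mathbf 1\rangle,\quad d=u-\frac ma\mathbf 1,\quad v=|d|^2,\quad \lambda=PQ,\quad \rho=\frac{\lambda^2v}{PQ}.$$
Since $d=x_+-x_-$, we get $x_+=Qd$, $x_-=-Pd$ and $m=-(Q-P)v/2$. Thus
$$h(u_i)=\lambda d_i,\qquad \frac{\lambda v}P-\frac{\lambda v}Q=-2m.\tag{2}$$

Replacing $(u,\lambda)$ by $(cu,\lambda/c)$, with $c>0$, preserves (2) and $\rho$. After exchanging labels and rescaling, we may therefore assume $m\in\{0,-1\}$. We may also *merge* topics with equal scores by adding their parameters, which does not change $Z$.

**A differential equation.** For $u_j\neq0$, differentiating the density of $u_j\gamma_j$ in its scale shows that $P$ is smooth in $u_j$, with $\partial P/\partial u_j=\alpha_jh(u_j)/u_j$. Apply this to $Z+s\xi$, where $s\ne0$. For $s\neq t$ and an independent copy $\xi'$, the law of $s\xi+t\xi'$ is the combination of the laws of $s\xi$ and $t\xi$ with weights $s/(s-t)$ and $-t/(s-t)$. It follows that
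$$\partial_{u_j}\mathbb P(Z+s\xi>0)=\alpha_jh[s,u_j],\tag{3}$$
where $h[s,t]=(h(s)-h(t))/(s-t)$ and $h[s,s]=h'(s)$. This probability is homogeneous of degree zero in $(u,s)$, so
$$sh'(s)+\sum_j\alpha_ju_jh[s,u_j]=0.\tag{4}$$

At a fixed point, $k(s)=h(s)/\lambda-s+m/a$ vanishes at every $u_j$. Put
$$A(s)=\sum_j\frac{\alpha_ju_j}{s-u_j},\qquad \omega(s)=\prod_j|1-u_j/s|^{\alpha_j},$$
so that $\omega'/\omega=A/s$. Then (4) becomes
$$sk'+Ak=-(s+m),\qquad\text{that is,}\qquad(\omega k)'=-(s+m)\,\omega/s.\tag{5}$$
Let $\bar\alpha_i$ be the total parameter of the topics with score $u_i$. Letting $s\to u_i\ne0$ in (5) gives
$$k'(u_i)=-\frac{1+m/u_i}{\bar\alpha_i+1}.\tag{6}$$

**Second variation.** Suppose no $u_i$ vanishes, and use the original scale $\lambda=PQ$. Perturb $x_\pm$ by $\epsilon\delta_\pm$. Write $\delta_+=\zeta+Q\eta$ and $\delta_-=\zeta-P\eta$, with $\eta,\zeta\perp\mathbf 1$. The first-order variation $w$ of $u$ satisfies
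$$\eta=w-\frac{\langle w,\mathbf 1\rangle}a\mathbf 1,\qquad \langle d,\zeta\rangle=-L(w),\qquad L(w):=\langle w,\mathbf 1\rangle-\frac{2m}v\langle d,w\rangle.$$
Let $\zeta_\perp$ be the component of $\zeta$ orthogonal to $d$. Then $(\eta,\zeta)\mapsto(w,\zeta_\perp)$ is a linear bijection onto $\mathbb R^K\times\{\mathbf 1,d\}^\perp$.

Since $\sum_i\partial_i\Psi=aP$, the coefficient of $\epsilon^2$ in $J$ is
$$\nabla^2\Psi(w,w)-P|\delta_+|^2-Q|\delta_-|^2=PQ\,\mathcal H(w)-|\zeta_\perp|^2,$$
where
$$\mathcal H(w)=\frac{\nabla^2\Psi(w,w)}\lambda-|w|^2+\frac{\langle w,\mathbf 1\rangle^2}a-\frac{L(w)^2}\rho.$$
The form $\mathcal H$ is unchanged by rescaling $(u,\lambda)$. A local minimizer of $\mathcal K$ has $\mathcal H\le0$. If $\mathcal H$ is negative definite, the Hessian of $\mathcal K$ is positive definite.

By (3), $\partial_i\partial_j\Psi=\alpha_i\alpha_jh[u_i,u_j]+\mathbf 1_{i=j}\alpha_ih'(u_i)$. Using (2) and (6), $\mathcal H$ splits into two blocks. On vectors with $\alpha$-weighted mean zero on each level set of $u$,
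$$\mathcal H(w)=-\sum_i\frac{\alpha_i(1+m/u_i)}{\bar\alpha_i+1}w_i^2.\tag{7}$$
On vectors constant on each level set, $\mathcal H=\mathcal H_0-L^2/\rho$, where
$$\mathcal H_0(w)=\mathcal E(w)+\kappa\langle w,\mathbf 1\rangle^2,\qquad \mathcal E(w)=-\sum_i\alpha_i(1+m/u_i)w_i^2.\tag{8}$$
The associated bilinear form satisfies $\mathcal H_0(u,w)=-\langle d,w\rangle$. Also $L(u)=-m$.

**Comparing the two cells.** For $y\ge0$, let
$$\varphi_\pm(y)=\mathbb E[e^{-y|Z|}\mid \pm Z>0].$$
Integrating out $\xi$ gives $h(1/y)=Q\varphi_-(y)$ and $h(-1/y)=-P\varphi_+(y)$ for $y>0$. By (2) and (4), the function $f(y)=h(1/y)$ satisfies
$$f'=Ff-\lambda N,\qquad F(y)=\sum_i\frac{\alpha_iu_i}{1-u_iy},\qquad N(y)=\sum_i\frac{\alpha_iu_id_i}{1-u_iy}.\tag{9}$$
Directly from these definitions,
$$yN(y)=(1+y/a)F(y)-m.\tag{10}$$
In terms of the rational functions $D=v/N$ and $G=FD$, equation (9) reads
$$D(y)\varphi_-'-G(y)\varphi_-=-\frac{\lambda v}Q,\qquad D(-y)\varphi_+'+G(-y)\varphi_+=-\frac{\lambda v}P.\tag{11}$$

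We need two cases, with equal scores merged. In both, $N(0)=v$, and $N(y)=O(y^{-2})$ at infinity because $\langle d,\mathbf 1\rangle=0$.

- For two scores $u_1<0<u_2$, this gives $D=(1-u_1y)(1-u_2y)$ and $G=m-au_1u_2y$.
- For three scores $u_1<0<u_2<u_3$ with $m=-1$, all the products $u_id_i$ are positive. Hence $N$ has a zero $1/U$ with $U\in(u_2,u_3)$, and $D=\prod_i(1-u_iy)/(1-Uy)$.

Let $m=-1$ and $y_*=1/\max_iu_i$. In both cases $D$ and $G$ have no poles on $[-y_*,y_*]$, and $D>0$ on $(0,y_*)$. By (11) and (2), the difference $\Delta=\varphi_+-\varphi_-$ satisfies $D\Delta'-G\Delta=\mathcal R$, where
$$\mathcal R(y)=[D(y)-D(-y)]\varphi_+'(y)-[G(y)+G(-y)]\varphi_+(y)-2.$$
The integrating factor $\Omega(y)=\prod_i(1-u_iy)^{\alpha_i}$ vanishes at $y_*$, and $\Delta(0)=0$. Therefore
$$\int_0^{y_*}\frac{\Omega(y)}{D(y)}\,\mathcal R(y)\,dy=0.\tag{12}$$
In particular, $\mathcal R$ cannot be negative throughout $(0,y_*)$.

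### A.3 Proofs of technical lemmas

**Proof of Lemma 1.** Both signs occur among the $u_i$, since $P,Q>0$. Let $s_1<s_2$ be consecutive nonzero scores of the same sign. By (5),
$$\int_{s_1}^{s_2}(s+m)\frac{\omega(s)}s\,ds=0,\tag{13}$$
so $s_1<-m<s_2$.

If $m=0$, there is thus one negative score, one positive score, and possibly the score zero. If $m=-1$, no score is zero, since $k(0)=m/a\neq0$. There is then one negative score and at most two positive ones. If there are two, they lie on opposite sides of $1$. ∎

**Proof of Lemma 2.** Let the two scores be $u_1<0<u_2$. Put $b=u_1+u_2$ and $g=-au_1u_2$. If $m=-1$, then with $z=yZ$,
$$\mathcal R(y)/2=\mathbb E[e^{-z}(1+bz)\mid Z>0]-1.$$
This is negative for all $y>0$ if $b\le1$. So (12) forces $b>1$, and hence $u_2>1$. If $m=0$, choose the labels so that $b\ge0$. In both cases $b+m\ge0$ and $1+m/u_i>0$. The block (7) is therefore negative definite.

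For the other block, $\operatorname{Cov}(Z,\mathbf 1_{Z>0})=\lambda v$ gives
$$\mathbb E[Z\mid Z>0]=\lambda v/P+m,\qquad \mathbb E[-Z\mid Z<0]=\lambda v/Q-m.$$
By (2) these have a common value $\sigma>0$, and $\sigma^2=\rho v+m^2$. Differentiating the first equation in (11) at zero yields
$$\sigma^2<\mathbb E[Z^2\mid Z<0]=g-(b+m)\sigma\le g.$$

Since $v=g+bm-m^2/a$, formula (8) gives $\mathcal H_0(\mathbf 1)=a^2v/g$. By the Cauchy–Schwarz inequality,
$$\mathcal H(x\mathbf 1+su)=\frac{a^2v}gx^2-vs^2-\frac{(ax-ms)^2}\rho\le a^2vx^2\Big(\frac1g-\frac1{\sigma^2}\Big).$$
This is negative if $x\ne0$. If $x=0\neq s$, the middle expression is negative. ∎

**Proof of Lemma 3.** Merge equal scores, so that $u_1<u_2<u_3$.

*The case $m=0$.* Here $u_2=0$. In the original scale, $P=Q=1/2$, $\lambda=1/4$ and $x_\pm=\pm u/2$. Put $n=\alpha_1+\alpha_3$ and $w=(1,-n/\alpha_2,1)$, which is orthogonal to $\mathbf 1$ and $u$. Let $Z'=\sum_iw_i\gamma_i$. Along $x_\pm=\pm(u+\epsilon w)/2$, for $\epsilon>0$,
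$$\frac{J(\epsilon)+J(-\epsilon)}2-J(0)=\mathbb E(\epsilon|Z'|-|Z|)_+-\frac{\epsilon^2|w|^2}4.\tag{14}$$

Write $Z=TZ_0$ with $T=\gamma_1+\gamma_3$. Then $Z_0$ is a centered, rescaled beta variable, independent of $(T,Z')$. Let $f_0$ be its density at zero. Integrating the beta density gives $\mathbb E\max(Z,0)=|u_1|u_3f_0$. This expectation also equals $\lambda v=n|u_1|u_3/4$, so $f_0=n/4$. By Fatou's lemma,
$$\liminf_{\epsilon\downarrow0}\epsilon^{-2}\,\mathbb E(\epsilon|Z'|-|Z|)_+\ge\frac n4\,\mathbb E\frac{Z'^2}T.$$
The last expectation equals $|w|^2/(n-1)$ if $n>1$, and is infinite otherwise. So (14) is positive for small $\epsilon$, and the fixed point is not a local minimizer.

*The case $m=-1$.* Now $u_1<0<u_2<1<u_3$. Assume $\mathcal H\le0$. We will contradict (12). Write
$$\delta_i=1-u_i,\qquad A_i=\alpha_iu_i/\delta_i,\qquad A_*=A(1)=A_1+A_2+A_3.$$
Then $A_1,A_3<0<A_2$. By (10), $N_*:=N(1)=\kappa A_*+1$.

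*Step 1: $A_*>0$ and $1/A_*\le1/\rho-\kappa$.* The diagonal form $\mathcal E$ has signs $(-,+,-)$. Take $z\ne0$ orthogonal to $\mathbf 1$ and $u$. Then $\mathcal H(z,\cdot)=\mathcal E(z,\cdot)\neq0$. Since $\mathcal H$ is negative semidefinite, this forces $\mathcal E(z)=\mathcal H(z)<0$.

The $\mathcal E$-orthogonal complement of $z$ is spanned by $u$ and the vector $\hat w_i=u_i/\delta_i$. The form $\mathcal E$ must be indefinite on this plane. We have
$$\mathcal E(\hat w)=A_*,\qquad \mathcal E(\hat w,u)=-1,\qquad \mathcal E(u)=-(v+\kappa).$$
The determinant is negative, so $A_*(v+\kappa)+1>0$. Hence both $N_*$ and $\Theta:=A_*+N_*/v$ are positive.

By (8), $\mathcal H_0(\hat w)=A_*N_*$, $\mathcal H_0(\hat w,u)=-N_*$ and $L(\hat w)=A_*+2N_*/v$. Therefore
$$\mathcal H\big(\hat w-(N_*/v+x)u\big)=N_*\Theta-vx^2-(\Theta-x)^2/\rho.$$
The maximum over $x$ is $N_*\Theta-\Theta^2/(\rho+1/v)$, and it must be nonpositive. This gives $A_*\ge\rho N_*=\rho(\kappa A_*+1)>0$, as claimed.

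*Step 2: $1/\rho\le\nu+1/a$, where $\nu=\max(2,u_3)$.* Write $\Omega=e^{y-W}$. Then $W(0)=0$ and
$$W'(y)=y\sum_i\frac{\alpha_iu_i^2}{1-u_iy},$$
so $W$ increases from $0$ to $\infty$ on $(0,y_*)\subset(0,1)$. Equation (9) gives $(\Omega\,(f/\lambda-1/a))'=-\Omega W'/y$. With $r=W^{-1}$, integration yields
$$Y:=\frac Q\lambda-\frac1a=\int_0^\infty\frac{e^{r(t)}}{r(t)}e^{-t}\,dt.$$

On $(0,1/\nu)$ we have $W'(y)\le|u|^2y/(1-\nu y)$. Replacing $W$ by the primitive of this bound decreases $r$. This increases the integral, because $e^r/r$ decreases on $(0,1)$. With $p=|u|^2/\nu^2$, we obtain
$$Y\le\nu p\int_0^1(1-x)^{p-1}e^{(p+1/\nu)x}dx\le\nu\sum_{j\ge0}c_j,\qquad c_j=\frac{(p+1/2)^j}{(p+1)_j},$$
where $(\cdot)_j$ is the rising factorial.

We have $c_j\le1$ and $(2j-1)c_j=(2p+1)(c_{j-1}-c_j)$. Bounding $c_ic_j$ by $c_{\max(i,j)}$ gives
$$\Big(\sum_{j\ge1}c_j\Big)^2\le\sum_{j\ge1}(2j-1)c_j=2p+1.$$
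So $0<Y\le\nu+\sqrt{\nu^2+2|u|^2}$, and hence $Y^2\le\nu(2Y+|u|^2)$. Finally, (2) and $v=|u|^2-1/a$ give
$$\frac1\rho=\frac{(Y+1/a)^2}{2Y+|u|^2+1/a}\le\nu+\frac1a.$$

*Step 3: $A_*\ge1$.* Let $s$ be a random variable on $(u_2,u_3)$ with density $\psi(s)\propto\omega(s)/s$. By (13), $\mathbb Es=1$. Integrating the derivative of $(u_3-s)\omega(s)$ gives $\mathbb E[(u_3-s)A(s)]=1$. For $i=1,2$, substitute
$$\frac1{s-u_i}=\frac1{\delta_i}-\frac{s-1}{\delta_i^2}+\frac{(s-1)^2}{\delta_i^2(s-u_i)}$$
to get
$$1=(u_3-1)A_*+\mathbb E\Big[(s-1)^2\sum_{i=1}^2\frac{A_i}{\delta_i}\,\frac{u_3-u_i}{s-u_i}\Big].$$
The sum is positive, because $A_2>|A_1|$, $\delta_2<\delta_1$, and $(u_3-u_i)/(s-u_i)$ is larger for $i=2$. So $1/A_*>u_3-1$. Steps 1 and 2 give $1/A_*\le\max(1,u_3-1)$. Together these force $A_*\ge1$.

*Step 4: $u_2+u_3\le2$.* Suppose not, so that $|\delta_3|>\delta_2$. Since $\psi(s)\propto s^{-a-1}\prod_i|s-u_i|^{\alpha_i}$, for $0<x<\delta_2$ we have
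$$\frac{1-x^2}2\,\frac d{dx}\log\frac{\psi(1+x)}{\psi(1-x)}=A_*-1+x^2\sum_iA_i\frac{1+\delta_i}{\delta_i^2-x^2}.$$
The function $(1+\delta)/(\delta^2-x^2)$ decreases for $\delta>x$. Since $\delta_1,|\delta_3|>\delta_2$, the fraction in the sum is largest for $i=2$. As $A_1,A_3<0$, the sum is at least $A_*(1+\delta_2)/(\delta_2^2-x^2)>0$.

Thus $\psi(1+x)>\psi(1-x)$ for $0<x<\delta_2$. All remaining mass lies to the right of $1$. This contradicts $\mathbb Es=1$.

*Step 5: $\mathcal R<0$.* Since $N_*=v(1-U)/(\delta_1\delta_2\delta_3)$ is positive, $U>1$. Put
$$b=u_1+u_2+u_3-U,\qquad c=(U-u_1)(U-u_2)(u_3-U),\qquad \tilde U=U+1/a.$$
By (10), $F(1/U)=-U/\tilde U$. Polynomial division then gives, for some constants $b'$ and $g'$,
$$D=1-by+b'y^2-\frac{cy^3}{1-Uy},\qquad G=-1+g'y+\frac{cy^2}{\tilde U(1-Uy)}.$$
With $\tau=cy^2/(1-U^2y^2)$ and $z=yZ$, it follows that
$$\mathcal R(y)/2=\mathbb E\big[e^{-z}\{1+(b+\tau)z-\tau/\tilde U\}\,\big|\,Z>0\big]-1.$$
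For $0<y<y_*$ we have $0<\tau<\tau_*:=(U-u_1)\vartheta$, where $\vartheta=(U-u_2)/(U+u_3)\in(0,1)$.

Step 4 and $U-u_1>1$ give
$$b<1,\qquad b+\tau_*\le2-(U-u_1)(1-\vartheta)\le1+\vartheta.$$
Also $\tau_*/\tilde U\ge\vartheta$, because $d_1=u_1+1/a<0$.

The expression in braces is affine in $\tau$. At $\tau=0$ it is at most $1+z$. At $\tau=\tau_*$ it is at most $1+z+\vartheta(z-1)\le1+z+z^2/2$. So it is smaller than $e^z$ for all $z>0$. Hence $\mathcal R<0$ on $(0,y_*)$, contradicting (12). ∎

### A.4 Proof of Theorem 1

Consider a solution of Problem 1. Its two points are distinct, since otherwise moving one of them slightly within $B$ would lower the loss. Both cells have positive mass, because $B$ is the support of $X$. Each point is the mean of its cell, since otherwise moving it toward that mean would lower the loss. So the pair is a fixed point. By Lemmas 1 and 3 it has two scores, and its cells are $\{\theta_S>t\}$ and $\{\theta_S<t\}$ for some $S$ and $t$.

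Now fix $S$, and abbreviate $R(t)=R(\alpha_S,a-\alpha_S;t)$. Let $\mu_\pm(t)$ be the means of $X$ on these two sets. By Proposition 1, they lie on $[C_S,C_{S^c}]$, and the level sets of $\theta_S$ are orthogonal to this segment. Hence $\mu_\pm(t)$ is a fixed point with these cells exactly when $t$ is the midpoint of the two conditional means of $\theta_S$. Differentiation shows that this condition is equivalent to $R'(t)=0$.

Assigning each set to its own mean gives
$$\mathcal K(\mu_+(t),\mu_-(t))\le K-1-R(t),$$
with equality at the critical points of $R$. By Lemma 2, every critical point of $R$ is therefore a strict local maximum. There is at most one, since a local minimum would lie between any two. There is at least one, since $R>0$ and, by Cauchy–Schwarz, $R(t)\to0$ at both endpoints. This proves (a). Parts (b) and (c) now follow from Lemma 2. ∎

### A.5 Proof of Proposition 2

Let $p+q=a$. Let $I$ be the $\mathrm{Beta}(p,q)$ distribution function at $t$, and put $n=t^p(1-t)^q/\mathrm B(p,q)$. Since $\operatorname{Cov}(T,\mathbf 1_{T>t})=n/a$,
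$$R(p,q;t)=\frac{(a+1)n^2}{pq\,I(1-I)}.\tag{15}$$
The quantity $|\alpha_S-a/2|$ is largest exactly when $S$ or $S^c$ is a single rarest topic. So it suffices to show that $R(\alpha_S,a-\alpha_S)$ increases strictly with this quantity.

(a) The incomplete beta series is $I=(n/p)\,\mathcal S(a,p,t)$, where $\mathcal S(a,p,t)=\sum_{j\ge0}(a)_jt^j/(p+1)_j$. The function $\Phi=a^{-1}\log\mathcal S$ extends analytically to a neighborhood of $(0,0,1/2)$, with
$$\Phi(0,p,t)=\sum_{j\ge1}\frac{(j-1)!\,t^j}{(p+1)_j}.$$
Let $H_j=\sum_{i\le j}1/i$ and $H_j^{(2)}=\sum_{i\le j}1/i^2$. At $(0,0,1/2)$,
$$\Phi_{tt}=4,\qquad\Phi_{pt}=-4\log2,\qquad\Phi_{pp}=\sum_{j\ge1}\frac{H_j^2+H_j^{(2)}}{j2^j}\le\frac{15}8.$$
For the last bound, the numerators start at $2$ and then grow by $2H_j/j\le3/2$. They are thus at most $7j/4$ for $j\ge2$.

Write $p=a/2-\delta$. By (15), $R=(a+1)e^{-a\mathcal F}$, where
$$\mathcal F=\Phi(a,a/2-\delta,t)+\Phi(a,a/2+\delta,1-t).$$
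Near $(a,\delta)=(0,0)$, the implicit function theorem gives a critical point of $\mathcal F$ in $t$. For $|\delta|<a/2$, this is the maximizer of $R$ by Theorem 1(a). The critical value $\Xi(a,\delta)$ is analytic and even in $\delta$, and
$$\Xi_{\delta\delta}(0,0)=2\big(\Phi_{pp}-\Phi_{pt}^2/\Phi_{tt}\big)\le2\big(15/8-4\log^22\big)<0.$$
So for all small $a$, $\Xi$ decreases strictly in $|\delta|\le a/2$, and $R(p,q)$ increases strictly.

(b) Fix $c=p/a$. Put $\chi=1-2c$, $s^2=ac(1-c)$ and $y=at-p$. The proof of Lemma 2 shows that $|m|\le|u_1+u_2|$ at a fixed point with two scores. Taking $u=(-t,1-t)$, the optimal $t$ therefore has $|y|\le1$.

Uniformly on $|y|\le1$, Stirling's formula gives
$$n^2=\frac{s^2}{2\pi}\exp\Big(-\frac{y^2}{s^2}-\frac1{6s^2}+\frac1{6a}+O(a^{-2})\Big).$$
The beta law has skewness $2\chi/s+o(1/s)$, and its one-term Edgeworth expansion gives
$$2I-1=\sqrt{2/\pi}\,(y+\chi/3)/s+o(1/s).$$
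Substituting in (15), and using $1/s^2=\chi^2/s^2+4/a$, we find
$$\log\frac{\pi R(p,q;t)}2=\frac1{2a}+\frac{\frac2\pi(y+\chi/3)^2-y^2-\chi^2/6}{s^2}+o(1/a).$$
The quadratic is largest at $y=2\chi/(3(\pi-2))\in(-1,1)$. Hence
$$\log\frac{\pi R(p,q)}2=\frac1a\Big(\frac12+\frac{10-3\pi}{18(\pi-2)}\,\frac{(1-2c)^2}{c(1-c)}\Big)+o(1/a).$$
Since $3\pi<10$, the bracket increases strictly with $|c-1/2|$. There are finitely many sets $S$, so the claim follows. ∎

### A.6 Proof of Theorem 2

First run steps 2–6 on the law of $X$, using the local minimizer associated with $S$. By Proposition 1, $C_+=C_S$, $C_-=C_{S^c}$ and $t_+(X)=\theta_S$. By (1), the matrix in step 5 acts on $E_S$ and $E_{S^c}$ as multiplication by
$$\frac{\mathbb E[\theta_S^2\mid\theta_S>t_S]}{\mathbb E\theta_S^2}>1\qquad\text{and}\qquad\frac{\mathbb E[(1-\theta_S)^2\mid\theta_S>t_S]}{\mathbb E(1-\theta_S)^2}<1,$$
respectively. So $E_+=E_S$ and $E_-=E_{S^c}$. Step 6 maps $X$ to $X_S$ on one cluster and to $X_{S^c}$ on the other. By independence, the images have the Dirichlet laws of the two faces.

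Call a sequence of finite point sets in $(K-1)$-dimensional affine spaces *regular* if its empirical laws converge weakly to the law of $X$ and its largest distance to $B$ tends to zero. We show by induction on $K$ that, on a regular sequence, the procedure eventually returns $K$ points converging to the vertices. This is clear for $K=1$.

For $K\ge2$, the means, covariances and affine spaces converge. Identify these spaces with the affine hull of $B$ by isometries tending to the identity. The empirical losses then converge to $\mathcal K$ uniformly on compact sets.

From any subsequence, extract a further one along which the accepted pairs converge. The limit lies in $B\times B$ and minimizes $\mathcal K$ within distance $\varepsilon/2$. By Theorem 1, it is the pair associated with some $S$.

The limiting hyperplane has probability zero, so the empirical laws of both clusters converge. Regularity also gives convergence of $\ell_\pm$. The limiting eigenvalues in step 5 differ from $1$, so the projections $\Pi_\pm$ converge and eventually have the correct ranks. On their respective clusters, the denominators $t_\pm$ are eventually at least $\min(t_S,1-t_S)/2$. The maps of step 6 therefore converge uniformly there.

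The two images are thus regular sequences for the two faces, and the induction hypothesis applies to them. Since the initial subsequence was arbitrary, the claim holds for the whole sequence.

The sequence $\{X_1,\dots,X_M\}$ is almost surely regular. By Hoeffding's inequality,
$$\mathbb P\big(\max_m\|\bar w_m-X_m\|_\infty>\delta\big)\le2MVe^{-2\delta^2\min_mN_m}\to0$$
for every $\delta>0$. Since $\Sigma$ has rank $K-1$, the principal subspace converges in probability to the affine hull of $B$. So every subsequence has a further subsequence along which the projected documents are almost surely regular. This gives convergence in probability. ∎

## References

- G. Ambrus and B. Gárgyán. Minimal central slices of the regular simplex. arXiv:2609.12714, 2026.
- A. Anandkumar, D. Foster, D. Hsu, S. Kakade and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. *NIPS*, 2012.
- J. Anderson, N. Goyal and L. Rademacher. Efficient learning of simplices. *COLT*, 2013. arXiv:1211.2227.
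- D. Blei, A. Ng and M. Jordan. Latent Dirichlet allocation. *JMLR* 3, 2003.
- C. Dettmann and M. K. Roychowdhury. Quantization for uniform distributions on equilateral triangles. *Real Analysis Exchange* 42, 2017. arXiv:1508.00498.
- W. Qian, Y. Zhang and Y. Chen. Structures of spurious local minima in k-means. arXiv:2002.06694, 2020.
- M. Steinbach, G. Karypis and V. Kumar. A comparison of document clustering techniques. *KDD Workshop on Text Mining*, 2000.
- T. Tarpey, L. Li and B. Flury. Principal points and self-consistent points of elliptical distributions. *Annals of Statistics* 23, 1995.
- S. Webb. Central slices of the regular simplex. *Geometriae Dedicata* 61, 1996.
- M. Yurochkin, A. Guha, Y. Sun and X. Nguyen. Dirichlet simplex nest and geometric inference. *ICML*, 2019. arXiv:1905.11009.
- M. Yurochkin and X. Nguyen. Geometric Dirichlet Means algorithm for topic inference. *NIPS*, 2016. arXiv:1610.09034.
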